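# The diffusion constant of a particle in a high-dimensional Gaussian potential

Claude

*Autonomous unpublished manuscript*

**AMS Subject Classification:** Primary: 60K37; Secondary: 82C44, 82D30, 60G15, 35B27.

**Abstract.** We consider Langevin motion in an isotropic Gaussian potential on $\mathbb R^N$. The correlation function is assumed to be admissible in every dimension, sufficiently smooth, and of at least polynomial decay. We compute the large-$N$ limit of the diffusion constant, with time sent to infinity *first*. At every temperature, the limit is the value predicted by mode-coupling theory. It is positive precisely above an explicit dynamical temperature, and below this temperature the diffusion constant is exponentially small in $N$. This also gives the high-dimensional limit of the normalised effective conductivity of the corresponding log-normal medium.

## 1. Introduction

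A particle in a high-dimensional Gaussian potential is a basic model of a glass. Fyodorov and Sommers [18] analysed its statics by the replica method. Klimovsky [22] began the rigorous study, using that the potential restricts to a spin glass on every sphere; see also [7].

What defines a glass, however, is that it stops flowing. Dynamical mean-field theory [11, 16] predicts that the particle diffuses, with a constant determined by a *mode-coupling equation*, down to a *dynamical temperature* at which this constant vanishes.

The prediction is derived by letting $N\to\infty$ at fixed time. For spherical spin glasses, limits of this kind are rigorous [4, 13]. There are also results on metastability and shattering [6, 14], and on relaxation in part of the high-temperature phase [19]. The diffusion constant is defined by the opposite order of limits. At fixed $N$, the particle eventually meets arbitrarily deep traps and arbitrarily high walls, which the mean-field equations do not see. Moreover, Ben Arous–Guionnet-type limit theorems give no control on times that grow with $N$. For the related random Lorentz gas, the effect of the order of limits is discussed in [8, 9].

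The diffusion constant is also the normalised effective conductivity of a log-normal medium, for which the Landau–Lifshitz–Matheron conjecture proposes a closed formula [24]. Formal perturbation theory indicates that this formula is not exact above dimension two [1, 12]. Rigorous weak-disorder asymptotics for log-correlated potentials in fixed dimension are given in [3]. We know of no earlier non-perturbative determination of the constant in high dimension.

In this paper, we prove that the two limits commute at all temperatures, for smooth short-range correlation functions with polynomial decay. We also show that exponential slowing down sets in exactly at the dynamical temperature.

Section 2 contains the statements. Sections 3 and 4 treat bounded and exponentially long times, respectively. Section 5 passes to infinite time, and Section 6 deals with low temperatures. Open questions are listed in Section 7. Standard Gaussian estimates are collected in the Appendix.

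## 2. Setup and main results

Let $V$ be the centred Gaussian field on $\mathbb R^N$, with law $\mathbb P$, such that
$$\mathbb E[V(u)V(v)]=K(u-v),\qquad K(u):=N\,B\Big(\frac{|u|^2}{2N}\Big),\qquad B(r)=\int_{(0,\infty)}e^{-\theta r}\,\nu(d\theta).\tag{2.1}$$
Here $\nu$ is a probability measure. Up to normalisation, these are the *short-range* fields of [22, Appendix A]. We write $G:=-B'$.

**Assumptions.** Throughout the paper, for some $\alpha>0$,
$$\int\theta^4\,\nu(d\theta)<\infty,\qquad B(r)\le Cr^{-\alpha}.\tag{2.2}$$
Examples are $B(r)=e^{-r}$ and $B(r)=(1+r)^{-\alpha}$.

**Dynamics.** Given $\beta>0$ and an independent Brownian motion $W$, let
$$du_t=\beta\nabla V(u_t)\,dt+\sqrt2\,dW_t,\qquad u_0=0.\tag{2.3}$$
Put $\rho(u):=\exp(\beta V(u)-\beta^2N/2)$ and $\mathbb P_\beta:=\rho(0)\mathbb P$. Thus $\mathbb P_\beta$ is the law of $V+\beta K$. Expectations also average over all auxiliary randomness. Define
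$$Q_N(t):=|u_t|^2/(2N).$$

We use the standard theory of reversible motions in random environments [21]. Under $\mathbb P_\beta$, the *environment process* $V(u_t+\cdot)$ is stationary and reversible. Its Dirichlet form is $\mathbb E_\beta|\nabla\chi|^2$, where a function $\chi$ of the environment is identified with the stationary field $u\mapsto\chi(V(u+\cdot))$. The function $\mathbb E_\beta Q_N$ is non-decreasing and concave, with slope at most $1$. For $\lambda>0$,
$$\mathcal D_N(\lambda):=\lambda^2\int_0^\infty e^{-\lambda t}\,\mathbb E_\beta Q_N(t)\,dt=\inf_\chi\mathbb E_\beta\big[\lambda\chi^2+|e_1+\nabla\chi|^2\big].\tag{2.4}$$
The *diffusion constant* is
$$\mathcal D_N(\beta):=\lim_{t\to\infty}\frac{\mathbb E_\beta|u_t|^2}{2Nt}=\inf_\chi\mathbb E_\beta|e_1+\nabla\chi|^2.\tag{2.5}$$
The infima run over $\chi$ with $\chi,\nabla\chi\in L^2(\mathbb P_\beta)$, and can be restricted to bounded $C^1$ fields. The notation (2.4) is used only in Section 3. The effective conductivity of the medium $e^{\beta V}$ equals $e^{\beta^2N/2}\mathcal D_N(\beta)$.

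**Mode-coupling equation.** Consider the equation
$$Q(t)+\beta^2\int_0^tG(Q(s))\,Q(t-s)\,ds=t,\qquad t\ge0.\tag{2.6}$$
By Gronwall's lemma, it has at most one non-negative continuous solution. Define
$$\kappa(\beta):=\beta^2\int_0^\infty G(Q(t))\,dt\in(0,\infty],\qquad \beta_d:=\Big(\max_{r>0}\,rG(r)\Big)^{-1/2}.$$

**Main results.** We first record the limit at fixed time.

**Theorem 2.1 (Bounded times).** *Assume (2.2). For all $\beta>0$, equation (2.6) has a non-negative continuous solution $Q$. For every $t$, we have $Q_N(t)\to Q(t)$ in $L^1(\mathbb P_\beta)$.*

Our main result is that this equation also governs infinite times.

**Theorem 2.2 (Diffusion constant).** *Assume (2.2). For all $\beta>0$,*
$$\lim_{N\to\infty}\mathcal D_N(\beta)=\frac1{1+\kappa(\beta)}.$$
*The limit is positive if and only if $\beta<\beta_d$.*

To describe low temperatures, put
$$U(r):=\beta^2B(r)+\log r,\qquad \Xi(\beta):=\tfrac12\max_{0<r_1\le r_2}\big(U(r_1)-U(r_2)\big).$$
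Since $U'(r)=1/r-\beta^2G(r)$, we have $\Xi(\beta)>0$ exactly when $\beta>\beta_d$.

**Theorem 2.3 (Glassy phase).** *Assume (2.2). For all $\beta>\beta_d$,*
$$\limsup_{N\to\infty}\frac1N\log\mathcal D_N(\beta)\le-\frac{\Xi(\beta)^2}{4\beta^2}<0.$$

**Corollary 2.1 (Uniformity in time).** *Assume (2.2) and $\beta<\beta_d$. Then*
$$\sup_{t>0}\Big|\frac{\mathbb E_\beta Q_N(t)}{Q(t)}-1\Big|\xrightarrow[N\to\infty]{}0.$$

**Remark 2.1.** In our normalisation, the Landau–Lifshitz–Matheron formula reads $\mathcal D_N(\beta)=e^{-\beta^2}$. By Theorem 2.2, it is false for every $B$ satisfying (2.2), every $\beta\ge\beta_d$ and all large $N$. For $B(r)=e^{-r}$, we have $\beta_d=\sqrt e$.

**Heuristics.** A single coordinate of the particle feels the others as a heat bath with friction kernel $\beta^2G(Q(t))$. This gives (2.6), and also an almost divergence-free trial current for (2.5). It remains to exclude walls that would stop this current on scales beyond $e^{cN}$.

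To do so, we transport Lebesgue measure, which has no walls, onto the Gibbs measure. We switch the potential on in many small independent portions. With each portion we plant a small fictitious well at the current position of the particle, which keeps the particle *exactly* in equilibrium. For $\beta<\beta_d$, these wells end up far apart, so that removing them costs little.

Planting is familiar from random constraint satisfaction [2], and our reweighting is in the spirit of Jarzynski's identity [20]. We also use Gaussian conditioning on the trajectory (cf. [5]), forward and backward martingales [23], the Gaussian rotation of Maurey and Pisier [25], and the Franz–Parisi potential [17].

**Notation.** Constants $C,c$ never depend on $N$. We write $\|\cdot\|_q$ and $\|\cdot\|_{q,\beta}$ for the norms of $L^q(\mathbb P)$ and $L^q(\mathbb P_\beta)$, and $\|\cdot\|$ for the operator norm. The Cameron–Martin space of $V$ is $\mathcal H$, and the local norm $[V]_R$ is defined in the Appendix. With $r=|u|^2/2N$, we have
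$$-\nabla^2K(u)=G(r)I-B''(r)\frac{uu^{\mathsf T}}N,\qquad rB''(r)\le CG(r/2),\qquad rG(r)\le CB(r/2).\tag{2.7}$$

## 3. The mode-coupling equation

In this section, we prove Theorem 2.1 and analyse (2.6).

### 3.1. Removing one coordinate

Write $u=(x,y)\in\mathbb R\times\mathbb R^{N-1}$ and $b:=\beta\,\partial_xV(0)$. By stationarity,
$$\mathbb E_\beta[\partial_x\chi]=-\mathbb E_\beta[b\chi].\tag{3.1}$$
Let $y^0_t$ be the motion (2.3) in the potential $V(0,\cdot)$ on $\mathbb R^{N-1}$, and put $Q_{N-1}(t):=|y^0_t|^2/2N$. Let $P_t$ be the semigroup of the process $V((0,y_t^0)+\cdot)$. It is symmetric in $L^2(\mathbb P_\beta)$, with Dirichlet form $\mathbb E_\beta|\nabla_y\chi|^2$.

Under both $\mathbb P$ and $\mathbb P_\beta$, the field $\partial_xV(0,\cdot)$ is centred and independent of $V(0,\cdot)$. Its covariance is $G(|y-y'|^2/2N)$. Hence
$$\mathbb E_\beta[bP_tb]=\beta^2\,\mathbb E_\beta G(Q_{N-1}(t)).\tag{3.2}$$
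For $\lambda\ge0$, put $\chi_{\lambda,T}:=\int_0^Te^{-\lambda t}P_tb\,dt$ and $\kappa_{\lambda,T}:=\mathbb E_\beta[b\chi_{\lambda,T}]$. The spectral theorem gives
$$\mathbb E_\beta\big[\lambda\chi_{\lambda,T}^2+|\nabla_y\chi_{\lambda,T}|^2\big]\le\kappa_{\lambda,T}.\tag{3.3}$$
Together with (3.1), it also gives, for every admissible $\chi$,
$$\mathbb E_\beta\big[1+\partial_x\chi+\nabla_y\chi_{\lambda,T}\cdot\nabla_y\chi+\lambda\chi_{\lambda,T}\,\chi\big]=1-e^{-\lambda T}\,\mathbb E_\beta[\chi P_Tb].\tag{3.4}$$

**Lemma 3.1.** *For fixed $\lambda>0$, we have $\mathcal D_N(\lambda)=(1+\kappa_{\lambda,\infty})^{-1}+o(1)$.*

*Proof.* The lower bound follows from (2.4), (3.3) and (3.4) with $T=\infty$, by the Cauchy–Schwarz inequality.

For the upper bound, fix $T<\infty$ and test (2.4) with $\chi_{\lambda,T}/(1+\kappa_{\lambda,T})$. By (3.1) and (3.3),
$$\mathcal D_N(\lambda)\le(1+\kappa_{\lambda,T})^{-1}+\operatorname{Var}_\beta(\partial_x\chi_{\lambda,T}).$$
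Let $H_t:=\nabla^2V(0,y_t^0)$, and let $\Pi$ be the projection onto $e_1^\perp$. Then $\partial_x\chi_{\lambda,T}$ is the average over $W$ of
$$\beta\int_0^Te^{-\lambda t}\,e_1\cdot H_t(e_1+\xi_t)\,dt,\qquad\text{where }\dot\xi_t=\beta\Pi H_t(e_1+\xi_t),\quad\xi_0=0.$$
This variable concentrates by Lemma A.2, and its moments are bounded by (A.3). So the variance tends to zero. Finally, $0\le\kappa_{\lambda,\infty}-\kappa_{\lambda,T}\le Ce^{-\lambda T}/\lambda$, and we let $T\to\infty$. ∎

*Proof of Theorem 2.1.* Drive $u_t=(x_t,y_t)$ and $y_t^0$ by the same noise. On the event of Lemma A.2, Gronwall's lemma gives $|y_t-y_t^0|\le C\int_0^t|x_s|\,ds$. By isotropy, $\mathbb E_\beta x_s^2\le2s$. Hence $Q_N(t)-Q_{N-1}(t)\to0$ in probability.

The functions $\mathbb E_\beta Q_N$ are $1$-Lipschitz. Let $Q$ be a subsequential limit. The variables $Q_N(t)$ concentrate by Lemma A.2, and are bounded in $L^2$ by stationarity of the drift. So, along the subsequence, $Q_N(t)\to Q(t)$ in $L^1$ and $Q_{N-1}(t)\to Q(t)$ in probability.

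Lemma 3.1 and (3.2) now give, for the Laplace transforms,
$$\lambda^2\,\widehat Q(\lambda)\,\big(1+\beta^2\,\widehat{G\circ Q}(\lambda)\big)=1.\tag{3.5}$$
This is (2.6), and uniqueness identifies the limit. ∎

### 3.2. The dynamical temperature

As a limit of the functions $\mathbb E_\beta Q_N$, the solution $Q$ is non-decreasing, concave and $1$-Lipschitz. By (3.5),
$$Q(t)/t\downarrow(1+\kappa(\beta))^{-1}\qquad\text{as }t\uparrow\infty.\tag{3.6}$$

**Lemma 3.2.** *If $\beta\ge\beta_d$, then $\kappa(\beta)=\infty$. If $\beta_0<\beta_d$, then $\sup_{\beta\le\beta_0}\kappa(\beta)<\infty$.*

*Proof.* Differentiating (2.6) and using monotonicity, we get $\dot Q\le1-\beta^2QG(Q)$. For $\beta\ge\beta_d$, the right-hand side is a Lipschitz function of $Q$ with a positive zero. So $Q$ is bounded and $\kappa=\infty$.

Conversely, if $Q(\infty)=r<\infty$, then (3.5) gives $\beta^2rG(r)=1$ as $\lambda\downarrow0$. Thus $Q(\infty)=\infty$ for $\beta<\beta_d$.

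Choose $r$ with $4\beta_0^2B(r)\le1$. Since $Q(t)$ is continuous in $\beta$, there is $t_0$ such that $Q(t_0)\ge2r$ for all $\beta\in[0,\beta_0]$. Put $\kappa^t:=\beta^2\int_0^tG(Q(s))\,ds$. By (2.6), $s\le(1+\kappa^t)Q(s)$ for $s\le t$. Therefore $Q(s)\ge r+s/(2+2\kappa^t)$ for $t_0\le s\le t$, and
$$\kappa^t\le\beta_0^2G(0)t_0+2\beta_0^2B(r)(1+\kappa^t)\le\beta_0^2G(0)t_0+\tfrac12(1+\kappa^t).$$
This bounds $\kappa^t$ uniformly in $t$ and $\beta$. ∎

By concavity, $\mathcal D_N(\beta)\le\mathbb E_\beta Q_N(t)/t$ for every $t$. Theorem 2.1 and (3.6) yield
$$\limsup_{N\to\infty}\mathcal D_N(\beta)\le(1+\kappa(\beta))^{-1}.\tag{3.7}$$
This proves Theorem 2.2 for $\beta\ge\beta_d$.

## 4. Exponentially long times

In this section, we show that the particle escapes diffusively, outside an event whose exponential rate does not deteriorate with time.

**Lemma 4.1 (Escape).** *Let $\beta_0<\beta_d$. There are $\delta,c_*\in(0,1]$ such that, for each $\beta\le\beta_0$, all sufficiently large $N$ and $n\in\{N-1,N\}$,*
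$$\mathbb P_\beta\big(Q_n(T)<\delta T\big)\le T^2e^{-c_*N}\qquad\text{for all }T\ge1.$$

*Proof.* We write $u_t$ for the motion in dimension $n$, and put $Q_n(s,t):=|u_t-u_s|^2/2N$. Let
$$\kappa:=\kappa(\beta),\qquad\Gamma:=\kappa/\beta^2,\qquad\kappa_0:=\sup_{\beta\le\beta_0}\kappa(\beta),\qquad\delta:=\frac1{16(1+\kappa_0)^2}.$$
By (3.6), $16\delta t\le Q(t)\le t$ and $1\le\Gamma\le1+\kappa_0$. Constants in this proof depend only on $B$ and $\beta_0$.

*Step 1. An identity for the integrated force.* Put $F:=\int_0^T\nabla V(u_t)\,dt$ and $L:=\Delta+\beta\nabla V\cdot\nabla$. By the formulas of Girsanov and Itô, the law of $V$ given $(u_t)_{t\le T}$ has $\mathbb P$-density proportional to
$$\exp\Big(\frac\beta2\big(V(0)+V(u_T)\big)-\int_0^T\Big(\frac\beta2\Delta V+\frac{\beta^2}4|\nabla V|^2\Big)(u_t)\,dt\Big).$$
Let $k\in\mathcal H$ depend on the path. Shifting $V$ by multiples of $k$ shows that, given the path,
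$$S(k):=\langle k,V\rangle_{\mathcal H}-\frac\beta2\Big(k(0)+k(u_T)-\int_0^TLk(u_t)\,dt\Big)$$
is centred Gaussian with variance $\|k\|_{\mathcal H}^2+\frac{\beta^2}2\int_0^T|\nabla k(u_t)|^2dt$.

Apply this to the components of $k(v):=\int_0^T\nabla K(u_s-v)\,ds$, for which $\langle k,V\rangle_{\mathcal H}=F$. Define
$$A_t:=-\int_0^t\nabla^2K(u_s-u_t)\,ds,\qquad A'_t:=-\int_t^T\nabla^2K(u_s-u_t)\,ds.$$
We obtain a conditionally centred Gaussian vector $S$ with covariance
$$\Sigma=\int_0^T\Big((A_t+A'_t)+\frac{\beta^2}2(A_t+A'_t)^2\Big)dt.\tag{4.1}$$

Let $k_t(v):=\int_0^t\nabla K(u_s-v)\,ds$. Since $\nabla K(0)=0$, Itô's formula gives
$$k(u_T)-\int_0^TLk_t(u_t)\,dt=\sqrt2\int_0^TA_t\,dW_t=\Gamma(u_T-\beta F)+\mathcal R,$$
where $\mathcal R:=\sqrt2\int_0^T(A_t-\Gamma I)\,dW_t$. For the time-reversed process, the same identity reads
$$k(0)-\int_0^TL(k-k_t)(u_t)\,dt=\Gamma(-u_T-\beta F)+\mathcal R',$$
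where $\mathcal R'$ is the functional $\mathcal R$ of that process. Adding the two identities, we find
$$(1+\kappa)F=S+\frac\beta2(\mathcal R+\mathcal R').\tag{4.2}$$

*Step 2. Regular intervals.* We fix a small $\eta\le\delta$ and then a large $T_0$. Call a time interval *regular* if all $s<t$ in it satisfy

- (R1) $|Q_n(s,t)-Q(t-s)|\le\eta/T_0$ when $t-s\le T_0$;
- (R2) $Q_n(s,t)\ge\delta(t-s)$ when $t-s\ge T_0$.

We claim that, for all $T\ge T_0$,
$$\mathbb P_\beta\big([0,T]\text{ is regular and }Q_n(0,T)<2\delta T\big)\le Ce^{-c\eta^2N}.\tag{4.3}$$

Suppose that $[0,T]$ is regular. By (2.7), $A_t=a_tI-E_t$, where $a_t=\int_0^tG(Q_n(s,t))\,ds$, and $E_t\ge0$ has trace at most $C$. Moreover,
$$|a_t-\Gamma|\le C\eta+CB\big(\delta\min(t,T_0)\big).$$
So, for large $T_0$ and $N$,
$$\sup_{t\le T}\|A_t\|\le C,\qquad\int_0^T\|A_t-\Gamma I\|_{\rm HS}^2\,dt\le C\eta^2NT,\tag{4.4}$$
and likewise for $A'$.

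By (4.1), $\|\Sigma\|\le CT$ and $\operatorname{tr}\Sigma\le2NT\Gamma(1+\kappa)+C\eta NT$. Regularity depends only on the path. Hence Gaussian concentration gives, outside an event of probability $e^{-c\eta^2N}$,
$$|S|\le\sqrt{2NT\Gamma(1+\kappa)}+C\eta\sqrt{NT}.$$

Next, stop the martingale $\mathcal R_t$ when the bounds in (4.4) are first exceeded, and apply Itô's formula to $(|\mathcal R_t|^2+\eta^2NT)^{1/2}$. The total drift is at most $C\eta\sqrt{NT}$, and the quadratic variation is at most $CT$. So $|\mathcal R|\le C\eta\sqrt{NT}$ on regular paths, outside an event of probability $e^{-c\eta^2N}$. By reversibility, the same holds for $\mathcal R'$. With a similar exception, $|W_T|\ge(1-\eta)\sqrt{NT}$.

Since $u_T=\sqrt2W_T+\beta F$, identity (4.2) now gives
$$\frac{|u_T|}{\sqrt{2NT}}\ge1-\sqrt{\frac\kappa{1+\kappa}}-C\eta\ge2\sqrt\delta-C\eta.$$
For small $\eta$, this proves (4.3).

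*Step 3. Induction on the length.* On a given interval of length $T_0+1$, the supremum of $|Q_n(s,t)-Q(t-s)|$ tends to zero in probability. This follows from the proof of Theorem 2.1, stationarity, and equicontinuity in probability of $u_\cdot/\sqrt N$. By Lemma A.2, (R1) fails on this interval with probability at most $Ce^{-cN}$, with $c$ uniform in $\beta\le\beta_0$.

Now fix $T\ge1$. Outside an event of probability $CT^2e^{-cN}$, condition (R1) holds on $[0,\lceil T\rceil]$, and the event in (4.3) occurs for no subinterval with integer endpoints and length at least $T_0$. We show that then
$$Q_n(i,j)\ge2\delta(j-i)\qquad\text{for all integers }0\le i<j\le\lceil T\rceil.$$
For $j-i\le T_0$, this follows from (R1). Otherwise, take $s<t$ in $[i,j]$ with $t-s\ge T_0$. The induction hypothesis for $\lfloor s\rfloor+1$ and $\lceil t\rceil-1$, together with (R1), gives
$$\sqrt{Q_n(s,t)}\ge\sqrt{2\delta(t-s-2)}-2\sqrt2\ge\sqrt{\delta(t-s)},$$
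since $T_0$ is large. So $[i,j]$ is regular, which completes the induction.

In particular, $[0,\lceil T\rceil]$ is regular, and $Q_n(T)\ge\delta T$. ∎

## 5. Interchange of the limits

In this section, we finish the proof of Theorem 2.2. Fix $\beta<\beta_d$, and take $\delta,c_*$ from Lemma 4.1 with $\beta_0=\beta$. We use four exponentially large scales:
$$\Theta:=e^{\varepsilon N},\qquad\ell:=\Theta^{4/\alpha},\qquad t_*:=(\Theta^3\ell)^8,\qquad\Lambda:=t_*^{12}.\tag{5.1}$$
Here $\varepsilon>0$ is fixed so small that $\Lambda\le e^{c_*N/8}$.

### 5.1. Gradual planting

Choose, independently of $N$, a number $\sigma\in(0,1)$, an integer $m$ and numbers $r,T\ge1$ such that
$$13\beta^2\sigma\le\varepsilon,\qquad m\ge\sigma^{-2},\qquad B(r)\le\sigma^2,\qquad\delta T>2(\sqrt r+2)^2.$$
Put $\pi_i:=(1-\sigma)/m$ for $0\le i<m$, and $\pi_m:=\sigma$. Under $\mathbb P$, write $V=\sum_{i=0}^mV_i$, with independent centred Gaussian fields $V_i$ of covariance $\pi_iK$. Let $g$ be a standard Gaussian vector and let $W^0,\dots,W^{m-1}$ be Brownian motions, all independent. The *seed*
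$$\omega:=\big(g,\ (V_i-\pi_iV)_i,\ (W^i)_i\big)$$
is centred Gaussian and independent of $V$.

Let $R$ be a large constant, to be chosen in Lemma 5.2. Given $z\in\mathbb R^N$, start from $z_0:=z+Rg$. Having defined $z_0,\dots,z_i$, set
$$\Phi_i:=\sum_{l\le i}\big(V_l+\beta\pi_lK(\cdot-z_l)\big).$$
If $i<m$, let $z_{i+1}$ be the value at time $T$ of the solution to
$$du_t=\beta\nabla\Phi_i(u_t)\,dt+\sqrt2\,dW^i_t,\qquad u_0=z_i.$$
The output is $Y=Y(z,\omega):=z_m$. Define
$$d:=\min_{l<i\le m}\frac{|z_i-z_l|}{\sqrt{2N}},\qquad\Omega:=\frac1\sigma\sum_{i,l}\pi_i\pi_lK(z_i-z_l),$$
$$w:=\exp\Big(\frac\beta\sigma\sum_l\pi_lV_m(z_l)-\frac{\beta^2}2\Omega\Big).$$
We call the run *good* if $d\ge\sqrt r$, and *bad* otherwise. We always have $\Omega\le N/\sigma$, and good runs satisfy $\Omega\le3\sigma N$.

The points $z_i$ are independent of $V_m$. Hence, for $q\in\mathbb R$,
$$\mathbb E[w^q\mid z_0,\dots,z_m]=e^{q(q-1)\beta^2\Omega/2}.\tag{5.2}$$

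**Lemma 5.1 (Exact transport).** *For every non-negative function $f$ of the environment,*
$$\mathbb E\big[w\,f(V(Y+\cdot))\big]=\mathbb E_\beta f.\tag{5.3}$$
*Moreover, $\mathbb P(d\le\sqrt r+2)\le Ce^{-c_*N/2}$ for large $N$.*

*Proof.* Let $p_i:=\sum_{l\le i}\pi_l$. We claim that $\Phi_i(z_i+\cdot)$ is Gaussian with mean $\beta p_iK$ and covariance $p_iK$. This is clear for $i=0$.

If the claim holds for $i$, then $p_i^{-1/2}\Phi_i(z_i+\cdot)$ has law $\mathbb P_{\beta_i}$, where $\beta_i:=\beta\sqrt{p_i}$. So stage $i$ is the equilibrium motion at inverse temperature $\beta_i$, and $\Phi_i(z_{i+1}+\cdot)$ has the same law as $\Phi_i(z_i+\cdot)$. The stationary field $V_{i+1}$ is independent of $(\Phi_i,z_{i+1})$, which proves the claim for $i+1$.

In particular, $\Phi_m(Y+\cdot)$ has law $\mathbb P_\beta$. The weight $w$ is the Cameron–Martin density that shifts $V_m$ by $\Phi_m-V$. This gives (5.3).

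For the second assertion, let $l\le i<m$ and $a:=(\sqrt r+2)\sqrt{2N}$. Repeat stage $i$ with independent noise, and call the result $z'_{i+1}$. By Jensen's inequality,
$$\mathbb P(|z_{i+1}-z_l|\le a)^2\le\mathbb P(|z_{i+1}-z'_{i+1}|\le2a).$$
By reversibility, the right-hand side equals $\mathbb P_{\beta_i}\big(Q_N(2T)\le4(\sqrt r+2)^2\big)$. Now apply Lemma 4.1. ∎

### 5.2. Connecting two runs

Fix $|z|\le1$ and take two independent seeds $\omega,\omega'$. The corresponding *arc* is the family of runs with outputs
$$Y_\theta:=Y(z\sin\theta,\ \omega_\theta),\qquad\omega_\theta:=\omega\cos\theta+\omega'\sin\theta,\qquad0\le\theta\le\pi/2.$$
An arc is *bad* if one of its runs is bad. Lemma 5.1 applies to each $\theta$. For every $q<\infty$, we have
$$\|\partial_\theta Y_\theta\|_q\le C_qR\sqrt N.\tag{5.4}$$
Indeed, $\partial_\theta\omega_\theta$ is a seed independent of $(V,\omega_\theta)$. So the inhomogeneous terms of the linearised equations are $O(R\sqrt N)$ in every $L^q$. Each stage is in equilibrium and $\|\nabla^2K\|\le C$, so (5.4) follows from Gronwall's lemma and (A.3).

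**Lemma 5.2 (Most arcs are good).** *Let $\mathcal X$ be the event that $\mathbb P(\text{the arc is bad}\mid V)>1/8$. One can choose $R$ so that, for large $N$ and all $|z|\le1$,*
$$\mathbb P(\text{the arc is bad})\le e^{-c_*N/3},\qquad\mathbb P(|Y_0|>4R\sqrt N)\le Ce^{-N/2},\qquad\mathbb P(\mathcal X)\le e^{-78\beta^2N/\sigma}.$$

*Proof.* In this proof, constants do not depend on $R$. Let $A:=C_1\sqrt{\log R}$ and $\mathcal G:=\{[V]_{4R}\le A\}$. Let $\mathcal W$ be the event that both seeds satisfy
$$|g|\le2\sqrt N,\qquad[V_i-\pi_iV]_{4R}\le A,\qquad\sup_{t\le T}|W_t^i|\le A\sqrt N\qquad\text{for all }i.$$
For large $C_1$, Lemma A.1 gives $\mathbb P(\mathcal G^c)\le R^{-N}$ and $\mathbb P(\mathcal W^c)\le Ce^{-N/2}$.

On $\mathcal G\cap\mathcal W$, each run moves by at most $CA\sqrt N$. For large $R$, all runs therefore stay in the *tube* of radius $R\sqrt N/4$ around the curve $R(g\cos\theta+g'\sin\theta)$. This proves the second bound.

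By Gronwall's lemma, on the same event, $\theta\mapsto d$ is $RL$-Lipschitz, where $L:=e^{CA}=R^{o(1)}$. Applying Lemma 5.1 on a grid of angles, we get
$$\mathbb P\big(\mathcal G\cap\mathcal W\cap\{\min_\theta d\le\sqrt r+1\}\big)\le CRLe^{-c_*N/2}.\tag{5.5}$$
The first bound follows.

For the third bound, consider
$$\Psi(V):=\mathbb E\Big[1_{\mathcal W}\min\big\{1,(\sqrt r+1-\min_\theta d)_+\big\}\Bigm|V\Big].$$
For large $N$, we have $\mathcal X\subset\{\Psi\ge1/10\}$. By (5.5), $\mathbb P(\mathcal G\cap\{\Psi\le1/20\})\ge1/2$. If $V$ and $V+k$ both belong to $\mathcal G$, Gronwall's lemma gives
$$|\Psi(V+k)-\Psi(V)|\le\frac L{\sqrt N}\,\mathbb E_{g,g'}\sup_{\rm tube}|\nabla k|.$$

The supremum equals $\langle k,k_{g,g'}\rangle_{\mathcal H}$, where $k_{g,g'}$ represents a unit directional derivative at a point of the tube. The squared norm of $\mathbb E_{g,g'}k_{g,g'}$ is thus at most the mean of $\sup\|\nabla^2K(u-u')\|$, where $u$ and $u'$ range over two independent tubes.

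Independent Gaussian vectors are almost orthogonal. So these two tubes are at distance at least $R\sqrt N/2$ with probability $1-o(1)$. By (2.7), the mean above is at most $C/R^2$ for large $N$.

Hence $\Psi$ is $CL/(R\sqrt N)$-Lipschitz on $\mathcal G$, and (A.2) gives
$$\mathbb P(\mathcal X)\le R^{-N}+2\exp(-cNR^2/L^2).$$
Since $R/L\to\infty$, it suffices to take $R$ large. ∎

### 5.3. Averaging over large scales

**Lemma 5.3.** *For large $N$, all $\tau\ge\ell^2/2$ and all $t\ge0$,*
$$\|e^{\tau\Delta}\rho\|_9\le2,\qquad\|e^{\tau\Delta_y}(\rho P_tb)\|_4\le C\tau^{-1/2-\alpha/4}.$$

*Proof.* Let $\gamma$ be the heat kernel at time $\tau$ in dimension $n\in\{N-1,N\}$. Put $s:=\tau^{(2+\alpha)/(2+2\alpha)}$, and call two points *close* if their distance is at most $\sqrt{2Ns}$. The volume of a ball of this radius, multiplied by $\sup\gamma$, is at most
$$p:=(Cs/\tau)^{n/2}\le\tau^{-cN}.$$
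For integers $1\le q\le9$ and independent points $v_i$ with density $\gamma$,
$$\mathbb E(\gamma*\rho)^q=\mathbb E\exp\Big(\beta^2\sum_{i<j\le q}K(v_i-v_j)\Big)\le e^{CNB(s)}+Ce^{CN}p\le2.$$
Here we used (2.2) and that $\tau$ is exponentially large. This proves the first bound.

Now let $n=N-1$ and work in the hyperplane $x=0$. Given $V(0,\cdot)$, the motion is symmetric with respect to $\rho(y)\,dy$. Denoting its semigroup by $P_t$ as well, we have
$$\gamma*(\rho P_tb)(0)=\beta\int\partial_xV\,d\varpi,\qquad\varpi(dy):=\rho(y)\,P_t\gamma(y)\,dy.$$
The measure $\varpi$ has mass $|\varpi|=\gamma*\rho(0)$ and density at most $\rho\sup\gamma$.

Given $V(0,\cdot)$, the integral is centred Gaussian with variance at most $G(s)|\varpi|^2+G(0)J$. Here $J\le|\varpi|^2$ is the $\varpi^{\otimes2}$-measure of the close pairs.

Apply the density bound to one factor in $J$, and stationarity of the environment process to the other. Since $\mathbb E_\beta\rho(y)\le e^{\beta^2N}$, we get $\mathbb EJ\le e^{\beta^2N}p$. Therefore
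$$\mathbb EJ^2\le(\mathbb E|\varpi|^6)^{1/2}(\mathbb EJ)^{1/2}\le\tau^{-cN}.$$
Finally, $G(s)\le Cs^{-1-\alpha}=C\tau^{-1-\alpha/2}$ by (2.2) and (2.7). ∎

### 5.4. Coarse-graining a test function

Let $\chi$ be a bounded stationary $C^1$ field, and put $h:=x+\chi$. Since $\mathcal D_N(\beta)\le1$, we may assume that
$$\mathcal E:=\mathbb E_\beta|\nabla h|^2\le1.$$
All bounds below are uniform in $\chi$.

Let $M(z)$ be the lowest median of $h(Y(z,\omega))$ given $V$. The field $M-x$ is stationary and has finite moments of all orders. Define
$$\mu_0:=e^{\ell^2\Delta}M,\qquad\mu:=e^{\ell^2\Delta}\mu_0,\qquad\zeta:=(-\Lambda)\vee(h-\mu)\wedge\Lambda.$$

**Lemma 5.4 (Coarse-graining).** *For large $N$,*
$$\|\nabla\mu_0\|_{3/2}\le CN\Theta,\qquad\|\nabla\mu\|_{4/3,\beta}\le CN\Theta,\qquad\|\zeta\|_{4/3,\beta}\le\Theta^2\ell.$$

*Proof.* *Gradient bounds.* Let $|z|\le1$, and suppose that $M(z)\ge M(0)$; the other case is symmetric. Given $V$, the event
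$$\{h(Y_0)\le M(0),\ h(Y_{\pi/2})\ge M(z)\}$$
has probability at least $1/4$. Off $\mathcal X$, it occurs together with a good arc with probability at least $1/8$. Hence
$$|M(z)-M(0)|\le8\,\mathbb E\Big[\int_0^{\pi/2}|\nabla h(Y_\theta)|\,|\partial_\theta Y_\theta|\,\big(1_{\{\text{run }\theta\text{ is good}\}}+1_{\mathcal X}\big)\,d\theta\Bigm|V\Big].\tag{5.6}$$
By (5.3), $\|w^{1/2}\nabla h(Y_\theta)\|_2\le1$, where $w$ is the weight of run $\theta$. By (5.2) and Lemma 5.2,
$$\|w^{-1/2}1_{\rm good}\|_{12}\le e^{6\beta^2\sigma N},\qquad\|w^{-1/2}1_{\mathcal X}\|_{12}\le\big(\mathbb E[w^{-12}]\,\mathbb P(\mathcal X)\big)^{1/24}\le1.$$
Hölder's inequality with exponents $2,12,12$ and (5.4) now bound the $L^{3/2}$-norm of (5.6) by $\Theta$. By stationarity,
$$\|M(z)-M(0)\|_{3/2}\le\Theta(1+|z|),\qquad z\in\mathbb R^N.\tag{5.7}$$
Integrating against the gradient of the heat kernel gives the first bound. The second follows from Jensen's inequality, stationarity and Lemma 5.3:
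$$\mathbb E\big[\rho|\nabla\mu|^{4/3}\big]\le\mathbb E\big[(e^{\ell^2\Delta}\rho)\,|\nabla\mu_0|^{4/3}\big]\le2\|\nabla\mu_0\|_{3/2}^{4/3}.$$

*The bound on $\zeta$.* Take $z=0$ and $Y=Y(0,\omega)$. Let $\mathcal Y$ be the event that $|Y|>\ell$ or $\mathbb P(\text{the arc is bad}\mid V,\omega)>1/4$. It contains the event that this run is bad. By Lemma 5.2, $\mathbb P(\mathcal Y)\le5e^{-c_*N/3}$.

Repeating the argument for (5.6), conditionally on $(V,\omega)$, we obtain
$$\|(h(Y)-M(0))1_{\mathcal Y^c}\|_{3/2}\le\Theta.$$
The kernel of $e^{2\ell^2\Delta}$ centred at a point $|u|\le\ell$ has bounded $L^3$-density with respect to the kernel centred at $0$. So (5.7) gives
$$\Big\|\sup_{|u|\le\ell}|\mu(u)-M(0)|\Big\|_{3/2}\le C\Theta\ell\sqrt N.$$
Thus $\|(h-\mu)(Y)1_{\mathcal Y^c}\|_{3/2}\le C\Theta\ell\sqrt N$.

By (5.2), $\|w1_{\rm good}\|_9\le\Theta$ and $\mathbb E[w1_{\rm bad}]=\mathbb P({\rm bad})$. Therefore
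$$\mathbb E[w1_{\mathcal Y}]\le\mathbb P({\rm bad})+\Theta\,\mathbb P(\mathcal Y)^{8/9}\le e^{-c_*N/4}.$$
Using (5.3) and Hölder's inequality, we conclude that
$$\mathbb E_\beta|\zeta|^{4/3}\le\Theta\,(C\Theta\ell\sqrt N)^{4/3}+\Lambda^{4/3}e^{-c_*N/4}\le(\Theta^2\ell)^{4/3}.\qquad∎$$

### 5.5. The trial current

*Proof of Theorem 2.2.* By (3.7) and Lemma 3.2, only the lower bound for $\beta<\beta_d$ remains. Consider the vector field
$$j:=(1,\nabla_y\chi_{0,t_*}).$$
By Lemma 4.1, $\mathbb E_\beta G(Q_{N-1}(t))\le G(\delta t)+Ct^2e^{-c_*N}$ for $t\ge1$. Since $t_*^3e^{-c_*N}\to0$, (3.2) and dominated convergence give $\kappa_{0,t_*}\to\kappa(\beta)$. By (3.3),
$$\|j\|_{2,\beta}^2\le1+\kappa(\beta)+o(1).$$

We also need two crude bounds:
$$\|j\|_{8,\beta}\le Ct_*,\qquad\|P_{t_*}b\|_{4,\beta}\le Ct_*^{-1/8}.\tag{5.8}$$
The first holds because $\|\nabla_yP_tb\|_{8,\beta}\le C$ for all $t$. For $t\le1$, this follows from the chain rule and (A.3). For $t>1$, it follows from (A.3) and the Bismut–Elworthy–Li formula [15], applied to $P_1(P_{t-1}b)$. The second bound follows by interpolation between $\|P_{t_*}b\|_{2,\beta}^2\le\kappa_{0,t_*}/t_*$ and $\|P_{t_*}b\|_{6,\beta}\le C$.

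Apply (3.4), with $\lambda=0$ and $T=t_*$, to the stationary field $\mu+\zeta-x$. The gradient of $\mu+\zeta$ equals $\nabla h$ where $|\zeta|<\Lambda$, and equals $\nabla\mu$ almost everywhere else. Hence
$$1\le\|j\|_{2,\beta}\sqrt{\mathcal E}+\mathbb E_\beta\big[|j||\nabla\mu|1_{\{|\zeta|=\Lambda\}}\big]+\big|\mathbb E_\beta[\zeta P_{t_*}b]\big|+\big|\mathbb E_\beta[(\mu-x)P_{t_*}b]\big|.\tag{5.9}$$
We show that the last three terms vanish, using Lemma 5.4, (5.8) and (5.1).

By Hölder's inequality with exponents $8,\frac43,8$ and Markov's inequality, the second term is at most
$$Ct_*\,N\Theta\,(\Theta^2\ell/\Lambda)^{1/6}\to0.$$
The third term is at most $C\Theta^2\ell\,t_*^{-1/8}=C/\Theta$.

For the fourth term, put $\psi_\tau:=e^{\tau\Delta_y}(\rho P_{t_*}b)$ and $\varphi:=e^{\ell^2\partial_x^2}(\mu_0-x)$. By Lemma 5.3, $\psi_\tau\to0$ in $L^4$ as $\tau\to\infty$, and
$$\|\nabla_y\psi_\tau\|_4\le C\sqrt{N/\tau}\,\|\psi_{\tau/2}\|_4\le C\sqrt N\,\tau^{-1-\alpha/4},\qquad\tau\ge\ell^2.$$
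Stationarity under $\mathbb P$ gives
$$\mathbb E_\beta[(\mu-x)P_{t_*}b]=\mathbb E[\psi_{\ell^2}\varphi]=\int_{\ell^2}^\infty\mathbb E[\nabla_y\psi_\tau\cdot\nabla_y\varphi]\,d\tau.$$
Since $\|\nabla_y\varphi\|_{4/3}\le CN\Theta$, the absolute value is at most $CN^{3/2}\Theta\ell^{-\alpha/2}=CN^{3/2}/\Theta$.

Thus (5.9) yields $\mathcal E\ge(1+\kappa(\beta))^{-1}-o(1)$, uniformly in $\chi$. The theorem follows from (2.5). ∎

*Proof of Corollary 2.1.* Both $\mathbb E_\beta Q_N(t)/t$ and $Q(t)/t$ are non-increasing, with value $1$ at $t=0+$. By Theorems 2.1 and 2.2 and (3.6), the first converges to the second at every point of $[0,\infty]$. The limit is continuous on this compact interval and bounded away from zero. Monotonicity makes the convergence uniform. ∎

## 6. The glassy phase

In this section, we prove Theorem 2.3. Let $\beta>\beta_d$, and let $r_1<r_2$ attain the maximum defining $\Xi=\Xi(\beta)$. They exist because $U$ increases near $0$ and near $\infty$. Note that $r_1$ maximises $U$ on $(0,r_2]$. Put
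$$\varrho_i:=\sqrt{2Nr_i},\qquad Z(\varrho):=\int_{|v|=\varrho}e^{\beta V(v)}\,dS(v),\qquad X:=\log\frac{Z(\varrho_1)}{Z(\varrho_2)}.$$

We use the Crisanti–Sommers formula [10, 26]. Let $\xi$ be a power series with non-negative coefficients, $\xi(0)=0$ and $\xi(1)<\infty$. The spherical model with covariance $N\xi(q)$ at overlap $q$, and normalised surface measure, has limiting mean log-partition function per coordinate $\inf_{\mathsf x}\mathcal{CS}_\xi[\mathsf x]$, where
$$\mathcal{CS}_\xi[\mathsf x]:=\frac12\Big(\int_0^1\xi'(q)\mathsf x(q)\,dq+\int_0^{\hat q}\frac{dq}{\hat{\mathsf x}(q)}+\log(1-\hat q)\Big),\qquad\hat{\mathsf x}(q):=\int_q^1\mathsf x(p)\,dp.$$
Here $\mathsf x$ ranges over distribution functions on $[0,1]$ with $\mathsf x(\hat q)=1$ for some $\hat q<1$. The references assume fast decay of the coefficients. This is immaterial, since truncating $\xi$ changes both sides by at most the sum of the omitted coefficients.

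**Lemma 6.1 (Free energy barrier).** $\liminf_{N\to\infty}N^{-1}\mathbb E_\beta X\ge\Xi$.

*Proof.* As observed in [22], the field restricts to a spherical model on each sphere. Under $\mathbb P_\beta$, at radius $\sqrt{2Nr}$, the field $\beta V$ has mean $N\beta^2B(r)$. Up to a common centred Gaussian shift, its covariance is given by
$$\xi_r(q)=\beta^2\big(B(2r(1-q))-B(2r)\big).$$
Hence, with $c_N$ independent of $r$,
$$N^{-1}\mathbb E_\beta\log Z(\sqrt{2Nr})=c_N+\tfrac12\log r+\beta^2B(r)+\inf\mathcal{CS}_{\xi_r}+o(1).$$
For $\mathsf x_0:=1_{[1/2,1]}$, we compute
$$\tfrac12\log r+\beta^2B(r)+\mathcal{CS}_{\xi_r}[\mathsf x_0]=\tfrac12U(r)+\tfrac12(\beta^2+1-\log2).$$
So it suffices to prove that $\mathsf x_0$ is a minimiser when $r=r_1$.

The functional is convex. Its derivative at $\mathsf x_0$ towards $\mathsf x$ equals $\frac12\big(f(1/2)-\int f\,d\mathsf x\big)$, where
$$f'(q)=\xi_{r_1}'(q)-\int_0^q\hat{\mathsf x}_0(p)^{-2}\,dp.$$
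We check that $f$ is maximal at $1/2$.

On $[1/2,1)$, we have $f(q)=U(2r_1(1-q))+{\rm const}$. So $f\le f(1/2)$ there. Since $U'(r_1)=0$ and $U''(r_1)\le0$, we also have $f'(1/2)=0$ and $f''(1/2)\le0$.

On $[0,1/2]$, the function $f'(q)=\xi'_{r_1}(q)-4q$ is convex, and $f''$ is continuous at $1/2$. Hence $f'(q)\ge f''(1/2)(q-1/2)\ge0$ there. ∎

*Proof of Theorem 2.3.* We test (2.5) with the first coordinate of the local barycentre of the Gibbs measure,
$$h(u):=\frac{\int_{|v-u|\le\varrho_2}v_1\,e^{\beta V(v)}\,dv}{\int_{|v-u|\le\varrho_2}e^{\beta V(v)}\,dv}.$$
The field $h-x$ is stationary and bounded, and
$$|\nabla h(0)|\le2\varrho_2\,Z(\varrho_2)\Big/\int_0^{\varrho_2}Z(\varrho)\,d\varrho.$$
Fix $R\ge2+\sqrt{2r_2}$. On $[\varrho_1/2,\varrho_2]$, we have $|(\log Z)'|\le C\sqrt N(1+[V]_R)$. Restricting the integral to short intervals ending at $\varrho_1$ or at $\varrho_2$, we find
$$|\nabla h(0)|\le CN(1+[V]_R)\min(1,e^{-X}).$$

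The $\mathcal H$-gradient of $X$ is $\beta(K*\nu_1-K*\nu_2)$ for probability measures $\nu_1,\nu_2$. Since $0\le K\le N$, its squared norm is at most $2\beta^2N$. Take $p:=\Xi/(2\beta^2)$, and note that $p\le1/4$. Gaussian concentration and Lemma 6.1 give
$$\mathbb E_\beta\min(1,e^{-2X})\le\mathbb E_\beta e^{-pX}\le\exp\big(-p\Xi N+p^2\beta^2N+o(N)\big)=\exp\Big(-\frac{\Xi^2N}{4\beta^2}+o(N)\Big).$$
By Lemma A.1, the event $\{[V]_R>N\}$ contributes at most $e^{-cN^2}$ to $\mathbb E_\beta|\nabla h|^2$. The theorem follows. ∎

## 7. Outlook

Theorem 2.3 locates the onset of exponential slowing down, but we do not claim that its rate is sharp. The existence and value of $\lim N^{-1}\log\mathcal D_N(\beta)$ for $\beta>\beta_d$ remain open, as does the order of $\mathcal D_N(\beta_d)$.

Our results concern the short-range case only. In the long-range case of [22], the potential is not stationary, and one expects anomalous diffusion. For logarithmic correlations, the natural next question is the large-$N$ limit of the dynamical exponent.

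## Appendix A. Gaussian estimates

For $R\ge2$, define
$$[f]_R:=\max_{j=1,2,3}\ \sup_{|u|\le R\sqrt N}N^{j/2-1}\|\nabla^jf(u)\|.$$

**Lemma A.1.** *For $k\in\mathcal H$ and $a\ge0$, with constants independent of $R$,*
$$[k]_R\le C\|k\|_{\mathcal H}/\sqrt N,\qquad\mathbb P\big([V]_R>C\sqrt{\log R}+a\big)\le e^{-ca^2N}.\tag{A.1}$$
*The second bound also holds under $\mathbb P_\beta$.*

*Proof.* For unit vectors $e$, the variables $N^{j/2-1}\partial_e^jV(u)$ have variance at most $C/N$. This gives the first bound. By (2.2), their increments have variance at most
$$CN^{-1}\big(|u-u'|^2/N+|e-e'|^2\big).$$
Dudley's bound gives $\mathbb E[V]_R\le C\sqrt{\log R}$, and the Borell–TIS inequality gives the tail. Finally, $\mathbb P_\beta$ shifts $V$ by $\beta K$, and $\|K\|_{\mathcal H}=\sqrt N$. ∎

In particular, $\nabla V$ grows sublinearly and (2.3) does not explode. We use Gaussian concentration in the following form: if two events are at Cameron–Martin distance at least $a$, then
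$$\mathbb P(\mathcal A)\,\mathbb P(\mathcal A')\le e^{-a^2/4}.\tag{A.2}$$
Stationarity, Jensen's inequality and (A.1) give, for fixed $q$ and $T$,
$$\sup_N\ \mathbb E_\beta\exp\Big(q\int_0^T\|\nabla^2V(u_t)\|\,dt\Big)<\infty.\tag{A.3}$$
This bound and the next lemma also hold with $(0,y_t^0)$ in place of $u_t$.

**Lemma A.2.** *Fix $T$ and $\beta_0$, and let $\beta\le\beta_0$. There are a constant $R$ and an event of $\mathbb P_\beta$-probability at least $1-Ce^{-cN}$ on which $[V]_R\le C$ and $\sup_{t\le T}|u_t|\le R\sqrt N$. On this event, the map*
$$(V,W)\longmapsto\big(u_t/\sqrt N,\ \nabla^2V(u_t)\big)_{t\le T}$$
*is $C/\sqrt N$-Lipschitz from the Cameron–Martin distance to the supremum norm.*

*Consequently, any functional of this path that is Lipschitz on bounded sets, uniformly in $N$, deviates from its median by more than $a>0$ with probability at most $Ce^{-c(a)N}$.*

*Proof.* Take the event $\{[V]_R\le A,\ \sup_{t\le T}|W_t|\le A\sqrt N\}$, where $A=C\sqrt{\log R}$ and $R$ is so large that $(\beta_0T+2)A<R$. On this event, the path cannot leave the ball of radius $R\sqrt N$. The Lipschitz bound follows from Gronwall's lemma and the first bound in (A.1). The last assertion follows from (A.2). ∎
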